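\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\begin{center}\textsc{#1}\end{center}}

\begin{document}
\title{\textbf{Time Optimal Tour of a Dynamic Object through Random
Positions and Velocities: an Exact Limit Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{\textsl{Abstract}\textemdash A particle in $\R^d$, with
acceleration of magnitude at most one and unrestricted speed, must pass in any
order through $n$ points with a prescribed velocity at each. For independent
position--velocity pairs with a common continuous, compactly supported density,
we prove that the least time divided by $n^{1-1/(3d-1)}$ converges almost
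surely. The limit is a supremum of integrals over subsolutions of the Bellman
equation. The integrand is defined by a stationary covering problem and is found
explicitly for $d=1$. The assignment relaxation has the same limit. If the
positions are then contracted to a point, the leading term of the limit is an
optimal transport cost for the time optimal return.}

\head{I. Introduction}

The fastest transfer of a particle between two given positions and velocities by
a bounded force has been studied by the maximum principle and numerically
[1--3]. Koshelev [1] treats the return, in which the two positions coincide, and
proposes it as a building block of quasi-optimal global motions. His solution
shows that an arbitrarily small change of a nonzero velocity at the same position
costs a time comparable to the speed. Hence the time needed to visit many states
is not governed by the distances between neighboring ones. We determine its
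exact asymptotics for random states.

For a point without inertia the answer is the theorem of Beardwood, Halton and
Hammersley [4]: for $d\ge2$, the shortest tour through $n$ independent points
with a compactly supported density $f$ is asymptotic to a constant times
$n^{1-1/d}\int f^{1-1/d}$. For objects with inertia, the results known to us hold
up to constant factors. Savla, Bullo and Frazzoli [5] found the order of growth
for a particle with bounded speed and acceleration visiting random positions.
Adler, Gal and Karaman [6] proved, for a broad class of systems, a lower bound
proportional to $n^{1-1/\gamma}\int f^{1-1/\gamma}g^{-1/\gamma}$, where
$g\,t^\gamma$ is the volume reachable within a small time $t$. They matched it up
to a constant for systems without drift, and remarked that with drift the
dependence on $f$ has no description of the same kind. The closest exact result
with drift known to us is Bachmat's analysis of disk scheduling [7], a
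first-order problem on a cylinder that reduces to increasing subsequences.

We prove that the limit exists for a particle visiting prescribed
\emph{positions and velocities}, in every dimension and for every continuous
compactly supported density, and we find its dependence on the density
(Theorem~1). This dependence is nonlocal: the limit can exceed the integral in [6]
by an arbitrarily large factor, because of the time spent on returns
(Theorem~3). The problem of [5], in which the velocities at the targets are free,
is not settled here.

The proof first solves the assignment relaxation and then joins its cycles, a
plan due to Karp [8] for matrices with independent entries. Passing to a
stationary infinite problem follows the objective method [9]; for $d=1$ the lines
of Hammersley's process [10] are examples of our coverings. Bellman subsolutions
are the usual dual variables of optimal control [11]. The main step is the upper
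bound. Locally optimal motions cannot be glued cheaply, so we use them to
estimate the jumps of the dual potential, which requires no gluing.

\head{II. Formulation of the problem}

Let $d\ge1$. A \emph{motion} is a solution $z(t)=(x(t),v(t))\in\R^{2d}$ of
\begin{equation}\label{sys}
\dot x=v,\qquad \dot v=u,\qquad |u|\le1,
\end{equation}
with measurable $u$. Let $\tau(z,z')$ be the infimum of the \emph{positive}
durations of motions from $z$ to $z'$. This Borel function is bounded on bounded
sets and satisfies the triangle inequality. The infimum is attained unless
$z=z'$ is a state of rest. We have
\begin{equation}\label{loop}
\tau(z,z)=4|v|.
\end{equation}
Indeed, on a closed motion of period $t_0$, the component of the velocity along
$v$ has mean zero and is at least $|v|-\min(t,t_0-t)$. Equality is attained by
the control with one switching in [1, Section~V].

For a finite set $P$ of states put
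\[
T(P)=\min_{\pi\ \mathrm{cyclic}}\sum_{z\in P}\tau(z,\pi z),\qquad
A(P)=\min_{\pi}\sum_{z\in P}\tau(z,\pi z),
\]
where $\pi$ is a permutation of $P$. Thus $T(P)$ is the least period of a closed
motion through all the states, and $A(P)\le T(P)$ is the value of an assignment
problem. Both increase with $P$, by the triangle inequality. For $P$ in a fixed
bounded set, dropping the requirement that the tour be closed changes $T$ by
$O(1)$.

A function $\phi\in C^1(\R^{2d})$ is a \emph{subsolution} of the Bellman
equation if $v\cdot\nabla_x\phi+|\nabla_v\phi|\le1$. We write this as
$|\theta[\phi]|\le\theta_0[\phi]$, where
\[
\theta_0[\phi]=1-v\cdot\nabla_x\phi,\qquad \theta[\phi]=-\nabla_v\phi .
\]
Throughout,
\[
\gamma=3d-1,\qquad \beta=1-1/\gamma .
\]

Near a state with $v\ne0$, system \eqref{sys} is described by the following
model. Write vectors of $\R^d$ as $p=(p_1,p_\perp)$. Let $G$ consist of the
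points $g=(s,y,p)\in\R\times\R^{d-1}\times\R^d$, with the group law and
dilations
\[
(s,y,p)(\bar s,\bar y,\bar p)=(s+\bar s,\ y+\bar y+\bar s p_\perp,\ p+\bar p),
\qquad \Delta_r(s,y,p)=(rs,r^2y,rp).
\]
Lebesgue measure $dg$ is invariant under left and right translations and under
inversion, and $\Delta_r$ multiplies it by $r^\gamma$. A \emph{path} is a curve
$\ell(s)=(s,y(s),p(s))$, $s\in\R$, such that $p$ is 1-Lipschitz and
$dy/ds=p_\perp$. Left translations and dilations map paths to paths. With
uniform convergence on compact intervals, the paths form a locally compact space,
and those meeting a compact subset of $G$ form a compact set.

A \emph{covering} is a pair $(\Pi,\mathcal F)$, where $\Pi$ is a Poisson process
of unit intensity in $G$ and $\mathcal F$ is a random locally finite family of
paths, with repetitions allowed. We require that every point of $\Pi$ lie on a
path of $\mathcal F$, that the joint law be invariant under left translations,
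and that the mean $s$-length of $\mathcal F$ in bounded sets be finite. By
invariance there are $\rho\in\R$ and $m\in\R^d$, with $|m|\le\rho$, such that
\begin{equation}\label{flux}
\E\sum_{\ell\in\mathcal F}\int_\ell h\,(ds,dp)=(\rho,m)\int h\,dg
\end{equation}
for bounded Borel $h$ with compact support. Define
\[
K(\theta_0,\theta)=\inf_{\text{coverings}}(\theta_0\rho+\theta\cdot m)
\quad\text{for }|\theta|\le\theta_0,\qquad \kappa=K(1,0).
\]
We shall see that coverings exist, so that $K$ is finite. It depends only on $d$.
It is nonnegative, concave, positively homogeneous and nondecreasing in
$\theta_0$. By the symmetries of $G$, it is even in $\theta$ and invariant under
orthogonal maps fixing $e_1$. In particular,
\begin{equation}\label{Kb}
\kappa(\theta_0-|\theta|)\le K(\theta_0,\theta)\le\kappa\theta_0 .
\end{equation}
For $v\neq0$ set $K_v(\theta_0,\theta)=K(\theta_0,Q\theta)$, where $Q$ is any
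orthogonal map with $Qv=|v|e_1$. For $f\ge0$ put
\begin{equation}\label{J}
J(f)=\sup_{\phi\ \text{subsolution}}\int_{\R^{2d}}
f^{\beta}\,|v|^{-1/\gamma}\,K_v\big(\theta_0[\phi],\theta[\phi]\big)\,dx\,dv .
\end{equation}

\begin{theorem}
Let $Z_1,Z_2,\dots$ be independent states with a common density $f$. Assume that
$f$ is continuous with compact support, or that it is uniform on a product
$\Omega_x\times\Omega_v$ of convex bodies with $0\in\operatorname{int}\Omega_v$.
Then $0<J(f)<\infty$, and almost surely
\[
\lim_{n\to\infty}\frac{T(\{Z_1,\dots,Z_n\})}{n^{\beta}}
=\lim_{n\to\infty}\frac{A(\{Z_1,\dots,Z_n\})}{n^{\beta}}=J(f).
\]
\end{theorem}

The choice $\phi=0$ in \eqref{J} gives $\kappa\int f^\beta|v|^{-1/\gamma}$,
which is a local integral of the type found in [6].

\head{III. Solution of the assignment problem}

In this section $f\ge0$ is continuous with compact support, but need not have
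integral one, and $P_n$ is a Poisson process of intensity $nf$. The letters $C$
and $c$ denote positive constants independent of $n$.

We use two published results. Dilworth's theorem [12] states that a finite
partially ordered set is a union of as many chains as its largest antichain has
elements. The second is a concentration inequality [13]. Let
$S=\sup_\omega\sum_{z\in P}\omega(z)$ be measurable, where $\omega$ ranges over a
fixed family of functions with values in $[0,D]$. Then
\begin{equation}\label{conc}
\mathsf P(|S-\E S|\ge t)\le2\exp\Big(-\frac{t^2}{D(2\E S+t)}\Big).
\end{equation}
In [13] the points of $P$ are independent. The inequality extends to a finite
Poisson process, which is a limit in total variation of binomially thinned
samples.

\medskip\noindent\emph{A. Local coordinates and rough estimates.}
Fix a state $a=(x_a,v_a)$ with $V=|v_a|>0$, and choose orthonormal axes in which
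$v_a=Ve_1$. For $b>0$, introduce near $a$ the coordinates
\begin{equation}\label{chart}
s=\frac{(x-x_a)_1}{V},\qquad y=\frac{(x-x_a)_\perp}{b},\qquad
p=\frac1b\Big(v_1-V,\ \frac{Vv_\perp}{v_1}\Big).
\end{equation}
The equation $\dot x=v$ is \emph{exactly} equivalent to $ds/dt=v_1/V$ and
$dy/ds=p_\perp$. The derivative $dp/ds$ is linear in $u$, with smooth
coefficients. At $z=a$,
\begin{equation}\label{at}
ds/dt=1,\qquad dp/ds=u/b,\qquad dx\,dv=Vb^{2d-1}dg .
\end{equation}
Hence, in a small neighborhood of $a$, motions are arcs of paths if $b>1$, and
arcs of paths are motions if $b<1$. For fixed $b$, these statements are uniform
for $a$ in compact subsets of $\{v\ne0\}$.

Distances in $G$ are measured by the infimum of $\int(ds^2+|dp|^2)^{1/2}$ over
connecting curves with $dy=p_\perp ds$. This Carnot--Carath\'eodory metric
induces the usual topology, is left invariant, and is multiplied by $r$ under
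$\Delta_r$. Balls of radius $r$ have volume $cr^\gamma$, and paths have speed at
most $\sqrt2$.

It follows that $\kappa>0$. Indeed, the points of $\Pi$ having no other point
within distance 2 have positive intensity. The unit balls about them are
disjoint, and any covering has $s$-length at least 1 in each of these balls.

Write $g\prec g'$ if some path passes through $g$ and later through $g'$. This is
a strict partial order.

\begin{lemma}\label{width}
Let $E\subset G$ be a bounded Borel set and $\lambda\ge1$. For a Poisson process
of intensity at most $\lambda$ in $E$, the mean size of the largest antichain is
at most $C(E)\lambda^\beta$.
\end{lemma}

\begin{proof}
Put $e(t)=(t,0,0)$. By polynomial interpolation, every point near the identity
precedes every point near $e(1)$. After a dilation and a translation, every point
within $ct$ of $g$ precedes every point within $ct$ of $ge(t)$. Thus the
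$r$-neighborhood of an antichain meets each line $t\mapsto ge(t)$ in a set of
length at most $Cr$. For an antichain in $E$ and $r\le2$, this neighborhood
therefore has volume at most $Cr$.

Fix maximal $2^{-k}$-separated sets $N_k\subset E$, $k\ge0$. The \emph{$k$th
trace} of a finite antichain is the set of points of $N_k$ within $2^{-k}$ of it.
By the volume bound it has at most $C2^{k(\gamma-1)}$ elements. Each point of the
next trace is within $2^{1-k}$ of one of these. So, given the $k$th trace, the
next one is a subset of a known set of size $C2^{k(\gamma-1)}$. Since
$\gamma\ge2$, there are at most $\exp(C2^{k(\gamma-1)})$ possible $k$th traces.

Choose $k$ with $2^{k\gamma}$ comparable to $\lambda$. An antichain lies in the
$2^{-k}$-neighborhood of its trace. The number $X$ of points of the process in
one such neighborhood is Poisson with mean at most $C\lambda^\beta$. Taking the
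maximum and the sum over the traces, we get
$\E\max X\le\log\sum\E e^X\le C\lambda^\beta$.
\end{proof}

\begin{lemma}\label{rough}
Let $r\le R$ and $nr^{3d}\ge1$. Let $P$ be a Poisson process of intensity at most
$n$ in $\{|x|\le R,\ |v|\le r\}$. Then $\E T(P)\le Cr^{1/2}n^\beta$, and
$T(P)\le Cr^{1/2}n^\beta$ with probability at least
$1-2\exp(-cr^{1/2}n^\beta)$. The constants depend only on $d$ and $R$.
\end{lemma}

\begin{proof}
Divide the set $\{x\in[-\frac12,\frac12]^d,\ \frac12<|v|\le1\}$ into finitely
many pieces, so small that in coordinates \eqref{chart} with $b=1/2$ every arc of
a path joining two points of a piece is a motion. A chain in a piece can then be
visited in bounded time, starting and ending at rest at $x=0$. By Dilworth's
theorem, the time for all targets in a piece is at most $C$ times the size of
their largest antichain.

Let $r_k=2^{-k}r$, and let $M$ be the last index with $nr_M^{3d}\ge1$. Divide the
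velocities into the layers $r_k/2<|v|\le r_k$, $0\le k<M$, and the core
$|v|\le r_M$. For the $k$th of these sets, cover the positions by $Cr_k^{-2d}$
cubes of side $r_k^2$, one of them centered at the origin. Their centers can be
visited at rest in time $Cr_k$ per cube.

System \eqref{sys} is invariant under $(x,v,t)\mapsto(r_k^2x,r_kv,r_kt)$. By
Lemma~\ref{width}, the targets in one cube and one layer cost at most
$Cr_k(nr_k^{3d})^\beta$ on average. In the core the same bound results from
visiting each target separately from the center. The total mean time is at most
\[
C\sum_{k\le M}r_k^{1-2d}(nr_k^{3d})^\beta
=Cn^\beta\sum_{k\le M}r_k^{d-1/\gamma}\le Cr^{1/2}n^\beta .
\]
The random part of our bound is a weighted sum of antichain sizes and point
counts in disjoint sets. So \eqref{conc} applies to it.
\end{proof}

\noindent\emph{B. The lower bound.}

\begin{lemma}\label{blow}
Let $O\subset G$ be open and bounded. For a sequence $\lambda\to\infty$, let a
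Poisson process of intensity $\lambda$ in $O$ be covered by a random countable
family of arcs of paths. Suppose that the arcs have their ends outside $O$ and
mean total $s$-length at most $C\lambda^\beta$. Then coverings exist. For
$|\theta|<\theta_0$ and $0\le h\in C_c(O)$,
\[
\liminf\lambda^{-\beta}\,\E\sum_{\rm arcs}\int h\,(\theta_0\,ds+\theta\cdot dp)
\ge K(\theta_0,\theta)\int h\,dg .
\]
\end{lemma}

\begin{proof}
Assume $\int h\,dg=1$, and pass to a subsequence realizing the lower limit $L$.
Put $r=\lambda^{-1/\gamma}$. Choose $g$ with density $h$, independently of
everything else, and apply the map $g'\mapsto\Delta_{1/r}(g^{-1}g')$ to the
points and arcs. Keep the arcs that now come within $r^{-1/2}$ of the identity.
Their ends have $|s|\ge c/r$; continue them to paths with $p$ constant beyond the
ends. Discarding and continuing arcs changes nothing in a fixed compact set once
$\lambda$ is large. Call the result $(\Pi_\lambda,\mathcal F_\lambda)$.

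For $0\le\zeta\in C_c(G)$ we have, uniformly in $g'$,
\[
\int h(g)\,\zeta\big(\Delta_{1/r}(g^{-1}g')\big)\,dg
=r^\gamma\Big(h(g')\int\zeta+o(1)\Big).
\]
The map multiplies $(ds,dp)$ by $1/r$, and $r^{\gamma-1}=\lambda^{-\beta}$.
Therefore
\begin{equation}\label{mean}
\E\sum_{\ell\in\mathcal F_\lambda}\int_\ell\zeta\,(\theta_0\,ds+\theta\cdot dp)
\longrightarrow L\int\zeta .
\end{equation}
Since $\theta_0>|\theta|$, the mean number of paths meeting a compact set stays
bounded. Hence a subsequence of the pairs converges in law, in the vague topology
of point measures, to a pair $(\Pi,\mathcal F)$.

The process $\Pi$ is Poisson of unit intensity. Each of its points lies on a path
of $\mathcal F$, because the paths meeting a compact set form a compact set. A
fixed left translation of the rescaled picture amounts to replacing $g$ by
$g\Delta_r(g_0)$ for a fixed $g_0$. This changes the law of $g$ by $o(1)$ in
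total variation, so the limit law is invariant. Finally, the integral over $\ell$
in \eqref{mean} is a nonnegative continuous function of $\ell$ with compact
support. By Fatou's lemma, $(\Pi,\mathcal F)$ is a covering with
$\theta_0\rho+\theta\cdot m\le L$.
\end{proof}

\begin{proposition}\label{low}
$\liminf n^{-\beta}\E A(P_n)\ge J(f)$.
\end{proposition}

\begin{proof}
Fix a subsolution $\phi$. Replacing it by $(1-\eps)\phi$ multiplies the integral
in \eqref{J} by at least $1-\eps$, so we may assume
$|\theta[\phi]|<\theta_0[\phi]$ everywhere. Realize an optimal assignment by
closed motions, chosen measurably, and define nonnegative measures $\mu_n$ by
\[
\int h\,d\mu_n=n^{-\beta}\,\E\sum_{\rm motions}\int h(z(t))
\big(\theta_0[\phi]+\theta[\phi]\cdot u\big)\,dt .
\]
The bracket equals $1-d\phi(z(t))/dt$. As the motions are closed, $\mu_n$ has
mass $n^{-\beta}\E A(P_n)$, which is bounded by Lemma~\ref{rough}. Let $\mu$ be a
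vague limit along a subsequence realizing the lower limit.

Take $a$ with $f(a)>0$ and $V=|v_a|>0$, and let $(\theta_0,\theta)$ be the value
of $(\theta_0[\phi],\theta[\phi])$ at $a$. Given $\eps>0$, use coordinates
\eqref{chart} with $b>1$ close to 1 in a small neighborhood $O$ of $a$. By
\eqref{at} we can arrange that, in $O$, the targets contain a Poisson process of
intensity $\lambda=(1-\eps)nf(a)V$ with respect to $dg$, and that
\[
\big(\theta_0[\phi]+\theta[\phi]\cdot u\big)dt
\ge(1-\eps)(\theta_0\,ds+\theta\cdot dp),\qquad dg\ge(1-\eps)V^{-1}dz .
\]
The parts of our motions in $O$ are arcs of paths. They end on $\partial O$,
since $s$ increases along them. Lemma~\ref{blow} shows that, on $O$,
\[
\mu\ge(1-\eps)^3f(a)^\beta V^{-1/\gamma}K_{v_a}(\theta_0,\theta)\,dz .
\]
By Lebesgue's differentiation theorem, the absolutely continuous part of $\mu$
has density at least the integrand in \eqref{J} almost everywhere. Integrating
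proves the claim.
\end{proof}

In particular, coverings exist. Proposition~\ref{low} and Lemma~\ref{rough} also
give $J(f)\le C\|f\|_\infty^\beta$ for $f$ supported in a fixed ball. Since $J$
is monotone and subadditive, for such continuous functions we have
\begin{equation}\label{cont}
|J(f)-J(\tilde f)|\le C\|f-\tilde f\|_\infty^\beta .
\end{equation}

\medskip\noindent\emph{C. Dual potentials.}
Fix a ball $B$ containing the unit neighborhood of the support of $f$, and let
$D=\sup_{B\times B}\tau$. A \emph{list} $\sigma$ is a finite set of pairs
$(z_i,\alpha_i)$ with distinct $z_i\in B$ and $\alpha_i\in[0,D]$. It defines a
potential and its jumps,
\[
\phi_\sigma(z)=\min\Big\{D,\ \min_i\big(\alpha_i+\tau(z_i,z)\big)\Big\},\qquad
\omega_\sigma(z_i)=\big(\phi_\sigma(z_i)-\alpha_i\big)_+ ,
\]
with $\omega_\sigma=0$ at all other states. Both functions take values in
$[0,D]$. The definitions and the triangle inequality give
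\begin{equation}\label{jump}
\phi_\sigma(z')\le\phi_\sigma(z)-\omega_\sigma(z)+\tau(z,z')
\qquad\text{for all }z,z'.
\end{equation}

\begin{lemma}\label{dual}
For finite $P\subset B$ we have $A(P)=\max_\sigma\sum_{z\in P}\omega_\sigma(z)$.
\end{lemma}

\begin{proof}
Summing \eqref{jump} with $z'=\pi z$ shows that each sum is at most $A(P)$.
Conversely, write $P=\{z_i\}$ and $\tau_{ij}=\tau(z_i,z_j)$, and let $\pi$ be
optimal. Linear programming duality gives numbers $\alpha_i^\pm$ with
$\alpha_j^+-\alpha_i^-\le\tau_{ij}$, with equality for $j=\pi i$. For
$k=\pi^{-1}i$ and $l=\pi i$ we obtain
$\alpha_i^+-\alpha_i^-\ge\tau_{ki}+\tau_{il}-\tau_{kl}\ge0$.
Normalize so that $\min\alpha_i^-=0$. Then
$0\le\alpha_i^-\le\alpha_i^+\le D$. The list $\sigma=\{(z_i,\alpha_i^-)\}$
satisfies $\phi_\sigma(z_i)\ge\alpha_i^+$, whence
$\sum\omega_\sigma(z_i)\ge\sum(\alpha_i^+-\alpha_i^-)=A(P)$.
\end{proof}

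The potentials are discontinuous and the best one depends on the sample. The
next lemma allows us to fix its large-scale shape in advance.

\begin{lemma}\label{class}
For $0<\delta<1$, the lists can be divided into finitely many Borel classes with
the following property. If $\phi$ is the potential of a list in a class, there is
a Borel function $e$ with $\int_Be\le C\delta$ such that
$|\phi_\sigma-\phi|\le e$ everywhere in $B$ for all $\sigma$ in that class. Here
$C$ depends only on $B$.
\end{lemma}

\begin{proof}
Let $U_t(x,v)=(x+tv,v)$ be the free flight. Cover $B$ by finitely many small
cubes. If they are small enough, then for $z$ in a cube with center $z_0$, each
of the states
\[
U_{-2\delta}z,\quad U_{-\delta}z_0,\quad z,\quad U_\delta z_0,\quad U_{2\delta}z
\]
can be reached from the preceding one in time $\delta$. Hence every potential
satisfies
\[
\phi(U_{2\delta}z)-2\delta\le\phi(U_\delta z_0)-\delta\le\phi(z)
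\le\phi(U_{-\delta}z_0)+\delta\le\phi(U_{-2\delta}z)+2\delta .
\]
Classify the lists by the integer parts of the finitely many numbers
$\phi_\sigma(U_{\pm\delta}z_0)/\delta$. We may take
$e(z)=\phi(U_{-2\delta}z)-\phi(U_{2\delta}z)+5\delta$. Its integral over $B$ is
$O(\delta)$, because $0\le\phi\le D$ and the maps $U_{\pm2\delta}$ preserve
volume and displace $B$ by $O(\delta)$.
\end{proof}

\begin{lemma}\label{moll}
Let $\phi$ be a bounded Borel function with $\phi(z')\le\phi(z)+\tau(z,z')$ for
all $z,z'$, or a weak-$*$ limit of such functions in $L^\infty$. Then the
distributions $\Theta_0=1-v\cdot\nabla_x\phi$ and $\Theta=-\nabla_v\phi$ are
measures with $|\Theta|\le\Theta_0$. For every $\eps>0$ there is a smooth
probability density $\eta$, supported arbitrarily near the origin, such that
$\psi=(\phi*\eta)/(1+\eps)$ is a subsolution and
\[
\Theta_0*\eta\le(1+\eps)\theta_0[\psi],\qquad \Theta*\eta=(1+\eps)\theta[\psi].
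\]
\end{lemma}

\begin{proof}
Differentiating along the flow of a constant control gives
$\Theta_0+u\cdot\Theta\ge0$ as distributions for every $|u|\le1$. These
inequalities survive weak-$*$ limits and imply the first assertion. Further,
\[
v\cdot\nabla_x(\phi*\eta)-(v\cdot\nabla_x\phi)*\eta=\phi*(v\cdot\nabla_x\eta).
\]
The right side is at most $\eps$ in absolute value if $\eta$ is a fixed kernel
rescaled to be much narrower in $v$ than in $x$. This gives the two relations.
Since $|\Theta*\eta|\le\Theta_0*\eta$, they show that $\psi$ is a subsolution.
\end{proof}

\noindent\emph{D. The upper bound.}

\begin{proposition}\label{up}
If the support of $f$ does not meet $\{v=0\}$, then
$\limsup n^{-\beta}\E A(P_n)\le J(f)$.
\end{proposition}

\begin{proof}
\emph{Step 1: a deterministic limit potential.} For a class $\mathcal S$ of
Lemma~\ref{class} put
$A_{\mathcal S}=\sup_{\sigma\in\mathcal S}\sum_{z\in P_n}\omega_\sigma(z)$. This
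supremum of a Borel function over a Borel set is universally measurable. By
Lemma~\ref{dual}, $A(P_n)=\max_{\mathcal S}A_{\mathcal S}$. By \eqref{conc} and
Lemma~\ref{rough}, $\E|A_{\mathcal S}-\E A_{\mathcal S}|\le Cn^{\beta/2}$. Thus
\[
\E A(P_n)\le\max_{\mathcal S}\E A_{\mathcal S}+C(\delta)n^{\beta/2}.
\]
Let $\delta\to0$ slowly with $n$. We obtain nonrandom classes $\mathcal S_n$,
potentials $\phi_n$ and functions $e_n$ such that
\[
\E A(P_n)\le\E A_{\mathcal S_n}+o(n^\beta),\qquad
|\phi_\sigma-\phi_n|\le e_n\ \text{ in }B\ \text{ for }\sigma\in\mathcal S_n,
\qquad\int_Be_n\to0 .
\]
Pass to a subsequence that realizes the upper limit and along which
$\phi_n\to\phi$ weak-$*$ in $L^\infty(\R^{2d})$.

\emph{Step 2: localization.} Fix a small $\eps>0$ and put $b=1/(1+\eps)$. Choose
a continuous $f^+$, compactly supported in $B\setminus\{v=0\}$, with
$f\le f^+\le f+\eps$ and $f^+>f$ on the support of $f$. Take
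$\Theta_0,\Theta,\eta,\psi$ from Lemma~\ref{moll}. The smallness of the support
of $\eta$ needed below depends only on $f$, $f^+$ and $\eps$. Since
$\int\eta=1$,
\begin{equation}\label{loc}
A_{\mathcal S_n}\le\int Y_n(a)\,da,\qquad
Y_n(a)=\sup_{\sigma\in\mathcal S_n}\sum_{z\in P_n}\eta(a-z)\,\omega_\sigma(z).
\end{equation}
Only those $a$ matter for which the support of $\chi(z)=\eta(a-z)$ meets that of
$f$. Fix such an $a$, use coordinates \eqref{chart}, and put $j=Vb^{2d-1}$ and
$\lambda=nf^+(a)j$.

Take any covering, with mean values $(\rho,m)$, and apply
$\Delta_{\lambda^{-1/\gamma}}$ to it. Its points now have intensity $\lambda$,
and its mean values are $\lambda^\beta(\rho,m)$. By \eqref{at} we have
$\lambda\,dg\ge nf\,dz$ on the support of $\chi$. So we may couple the processes
in such a way that every target there is a point of the covering. Since $b<1$,
the paths give motions in a neighborhood of that support, with ends outside the
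support. By \eqref{flux}, for bounded Borel $h$ supported in this neighborhood,
\begin{equation}\label{pull}
\E\sum_{\rm motions}\int h(z(t))\,(1,u)\,dt
=\lambda^\beta\int h\,(\tilde\rho,\tilde m)\,dz,\qquad
(\tilde\rho,\tilde m)=\frac{dg}{dz}
\Big(\frac V{v_1}\rho,\ \frac{\partial v}{\partial p}\,m\Big).
\end{equation}
These densities are smooth and equal $(\rho,bm)/j$ at $a$. Because $|m|\le\rho$,
we may assume that on the support of $\chi$ each of them differs from its value
at $a$ by at most $\eps\rho/(2j)$, for all coverings at once. The derivative of a
test function integrates to zero along each motion, so
\begin{equation}\label{div}
v\cdot\nabla_x\tilde\rho+\operatorname{div}_v\tilde m=0 .
\end{equation}

\emph{Step 3: estimating the jumps.} By \eqref{jump}, the function
$t-\phi_\sigma(z(t))$ is nondecreasing along a motion, and it jumps by at least
$\omega_\sigma(z)$ when the motion passes through $z$. Integration by parts gives
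\[
\sum_{z\text{ on the motion}}\chi(z)\,\omega_\sigma(z)
\le\int\chi\,d(t-\phi_\sigma)=\int(\chi+\phi_\sigma\dot\chi)\,dt ,
\]
where $\dot\chi=v\cdot\nabla_x\chi+u\cdot\nabla_v\chi$. Every target in the
support of $\chi$ lies on one of our motions. Hence
\[
Y_n(a)\le\sum_{\rm motions}\int\big(\chi+\phi_n\dot\chi+e_n|\dot\chi|\big)\,dt .
\]
The functions $\phi_n$ and $e_n$ are not random, so \eqref{pull} applies. Letting
$n\to\infty$ and then using \eqref{div}, we find
\begin{align*}
\limsup n^{-\beta}\E Y_n(a)
&\le(f^+(a)j)^\beta\int\Big(\chi\tilde\rho+\phi\,
(\tilde\rho\,v\cdot\nabla_x\chi+\tilde m\cdot\nabla_v\chi)\Big)dz\\
&=(f^+(a)j)^\beta\int\chi\,(\tilde\rho\,d\Theta_0+\tilde m\cdot d\Theta)\\
&\le f^+(a)^\beta j^{-1/\gamma}
\Big((1+\eps)\rho\,(\Theta_0*\eta)(a)+b\,m\cdot(\Theta*\eta)(a)\Big)\\
&\le(1+\eps)^2f^+(a)^\beta j^{-1/\gamma}
\Big(\rho\,\theta_0[\psi](a)+b^2m\cdot\theta[\psi](a)\Big).
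\end{align*}
The third line uses $|\Theta|\le\Theta_0$. The left side does not depend on the
covering, so the last bracket can be replaced by the value of
$K_v(\theta_0[\psi],b^2\theta[\psi])$ at $a$.

\emph{Step 4: integration.} We have $Y_n(a)\le\|\eta\|_\infty A(P_n)$, and $a$
ranges over a bounded set. The reverse Fatou lemma in \eqref{loc} gives
\[
\limsup n^{-\beta}\E A(P_n)\le(1+C\eps)\int(f^+)^\beta|v|^{-1/\gamma}
K_v\big(\theta_0[\psi],b^2\theta[\psi]\big)\,dz ,
\]
where $C$ depends only on $d$. The function $\tilde\psi(z)=\psi(b^2z)$ satisfies
$\theta_0[\tilde\psi](z)=\theta_0[\psi](b^2z)$ and
$\theta[\tilde\psi](z)=b^2\theta[\psi](b^2z)$, so it is a subsolution. After the
substitution $z\mapsto b^2z$, the last integral is therefore at most
$J(f^+(b^2\,\cdot))$. By \eqref{cont}, this tends to $J(f)$ as $\eps\to0$.
\end{proof}

\head{IV. Quasi-optimal trajectories}

An optimal assignment may have as many as order $n^\beta$ cycles. Joining them one
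at a time could then cost as much as the cycles themselves. We avoid this by
keeping a small part of the force in reserve.

\begin{lemma}\label{patch}
Fix a ball $B$ and numbers $0<b<1$, $r>0$, $\eps>0$. There is a constant $C$ such
that every finite set $P\subset B\cap\{|v|\ge r\}$ satisfies
\[
T(P)\le(1+\eps)A(P/b)+C .
\]
\end{lemma}

\begin{proof}
Realize $A(P/b)$ by closed motions and multiply them by $b$. We obtain closed
motions covering $P$, with $|u|\le b$ and total period $A(P/b)$. By \eqref{loop},
their number $N$ is at most $A(P/b)/(4r)$. Start each at a target, continue it
periodically, and consider its restriction to $[0,1]$. These restrictions belong
to a fixed compact subset of $C([0,1],\R^{2d})$. Let $D'$ bound $\tau$ on the
states reachable from $B$ within unit time.

Fix an integer $L$. There is $\delta>0$ such that every state of norm at most
$\delta$ can be steered to zero in time $1/L$ with $|u|\le1-b$. Divide the
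motions into groups whose restrictions differ uniformly by at most $\delta$. The
number $N_0$ of groups is bounded independently of $P$. Within a group, we can
pass from one motion at time $i/L$ to any other at time $(i+1)/L$. To do so, add
to the control of the second motion a control that removes the initial difference
of states.

Split each group into batches of $L$ motions, with at most one smaller batch. In
unit time the particle reaches a state on every motion of a batch. On reaching
each, it traverses that closed motion once and then resumes. Passing to the next
batch takes at most $D'$. The result is one closed motion of period at most
$A(P/b)+(1+D')(N/L+N_0)$. It remains to take $L\ge(1+D')/(4r\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $f\ge0$ be continuous with compact support. We claim that for every $\eps>0$
and all large $n$,
\begin{equation}\label{hp}
(J(f)-\eps)n^\beta\le A(P_n)\le T(P_n)\le(J(f)+\eps)n^\beta
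\end{equation}
with probability at least $1-Ce^{-cn^\beta}$. The left inequality follows from
Proposition~\ref{low}, Lemma~\ref{dual} and \eqref{conc}.

For the right inequality, write $f=f_1+f_2$ with nonnegative continuous terms,
where $f_1=0$ for $|v|\le r$ and $f_2=0$ for $|v|\ge2r$. Split $P_n$ accordingly
into Poisson processes $P^1$ and $P^2$. Then $T(P_n)\le T(P^1)+T(P^2)+2D$.
Lemma~\ref{rough} bounds $T(P^2)$ by $Cr^{1/2}n^\beta$. To $P^1$ we apply
Lemma~\ref{patch}. The process $P^1/b$ has intensity $nb^{2d}f_1(b\,\cdot)$, and
by \eqref{cont},
\[
J\big(b^{2d}f_1(b\,\cdot)\big)\to J(f_1)\le J(f)\qquad(b\to1).
\]
Choose $r$ small and then $b$ close to 1. Proposition~\ref{up} and \eqref{conc}
complete the proof of \eqref{hp}.

Now let $f$ be uniform on $\Omega_x\times\Omega_v$. We may assume
$0\in\operatorname{int}\Omega_x$. Put $f^{(r)}(x,v)=f(x/r^2,v/r)$. The
substitution $\phi\mapsto r\phi(x/r^2,v/r)$ gives
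$J(f^{(r)})=r^{3d-1/\gamma}J(f)$. For $r>1$ there are continuous functions with
$f^{(1/r)}\le f^-\le f\le f^+\le f^{(r)}$. Monotonicity of $A$, $T$ and $J$, with
$r$ close to 1, yields \eqref{hp} in this case too.

Finally, let $N^\pm$ be Poisson variables with means $(1\pm\eps)n$, independent
of the $Z_i$. Except with exponentially small probability, $N^-\le n\le N^+$. The
first $N^\pm$ states form Poisson processes of intensities $(1\pm\eps)nf$.
Monotonicity, \eqref{hp} and the Borel--Cantelli lemma give both limits. The
value $J(f)$ is finite by \eqref{cont} and monotonicity, and the choice $\phi=0$
shows that it is positive.
\end{proof}

\head{V. One-dimensional case}

On a line, no unknown constant remains in \eqref{J}.

\begin{theorem}
For $d=1$ we have $K(\theta_0,\theta)=\sqrt{2(\theta_0^2-\theta^2)}$. Thus, under
the assumptions of Theorem~1, almost surely
\[
\frac{T(\{Z_1,\dots,Z_n\})}{\sqrt n}\longrightarrow
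\sup_{v\phi_x+|\phi_v|\le1}\int\sqrt{\frac{2f}{|v|}}\,
\sqrt{(1-v\phi_x)^2-\phi_v^2}\;dx\,dv .
\]
\end{theorem}

\begin{proof}
Here $G=\R^2$, and the paths are the graphs of 1-Lipschitz functions. Hyperbolic
rotations of the $(s,p)$ plane preserve area and paths. So they map coverings to
coverings, and they transform $(\rho,m)$ as a vector. Hence
$K=\kappa\sqrt{\theta_0^2-\theta^2}$ for $|\theta|<\theta_0$. This extends to the
boundary because $K$ is nonnegative and nondecreasing in $\theta_0$.

To find $\kappa$, we use the theorem of Logan--Shepp and Vershik--Kerov [14, 15].
For a homogeneous Poisson process in a square with mean number of points
$N\to\infty$, the longest increasing subsequence has mean length
$(2+o(1))\sqrt N$. After a rotation by $\pi/4$, this says that at intensity
$\lambda$ the largest antichain in $\{|s|+|p|\le L/2\}$ has mean size
$(1+o(1))L\sqrt{2\lambda}$ as $\lambda L^2\to\infty$.

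Every path meeting this square crosses the segment $s=0$, $|p|\le L/2$. The mean
number of paths of a covering that cross it is $\rho L$. Distinct points of an
antichain require distinct paths, so $\rho\ge\sqrt2$.

Conversely, the rectangle $O=\{|s|<\eps/2,\ |p|<1/2\}$ lies in the square with
$L=1+\eps$. By Dilworth's theorem, its points at intensity $\lambda$ are covered
by a mean number of at most $(1+\eps+o(1))\sqrt{2\lambda}$ arcs over
$|s|\le\eps/2$. Lemma~\ref{blow}, with $h$ increasing to the indicator of $O$,
gives $\kappa\le\sqrt2(1+\eps)$.
\end{proof}

As an example, let $q\ge0$ be a smooth function of $H=x^2+v^2+v^4/2$ that
vanishes for $H\ge1/2$. Scale it so that
\[
f=\tfrac12|v|\big((1+v^2)^2-x^2\big)q^2
\]
has integral one. Then $J(f)=\int(1+v^2)q\,dx\,dv$. Indeed, $\rho=(1+v^2)q$ and
$m=-xq$ satisfy $v\rho_x+m_v=0$ and $\rho^2-m^2=2f/|v|$. The integrand in
Theorem~2 is thus at most $\rho\,\theta_0[\phi]+m\,\theta[\phi]$, whose integral
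is $\int\rho$. Equality holds for the subsolution $\phi=-w(x)v$, where $w$ is
smooth and nondecreasing, $|w|\le1$, and $w(x)=x$ for $x^2\le1/2$.

\head{VI. Small regions and the time optimal return}

Let $t_f(v,v')=\tau((0,v),(0,v'))$. For $v\ne v'$ this is the optimal return time
of [1], and $t_f(v,v)=4|v|$. We contract the positions of the targets by setting
$f_\eps(x,v)=\eps^{-d}f(x/\eps,v)$. Define a finite measure on velocities by
\[
\nu(dv)=|v|^\beta\Big(\int_{v^\perp}\max_{t\in\R}f(y+tv,v)^\beta\,dy\Big)dv ;
\]
for $d=1$ the inner integral means the value at $y=0$. Let
\[
W=\min_\pi\int t_f(v,v')\,\pi(dv,dv'),
\]
where $\pi$ ranges over the nonnegative measures with both marginals equal to
$\nu$.

\begin{theorem}
For every $d\ge1$ and every continuous compactly supported density $f$,
\[
\lim_{\eps\to0}\eps^{1-d/\gamma}J(f_\eps)=\kappa W .
\]
Moreover $W\ge2\int|v|\,d\nu>0$, with equality if $f$ is even in $v$.
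\end{theorem}

The local integral $\int f_\eps^\beta|v|^{-1/\gamma}$ is proportional to
$\eps^{d/\gamma}$. It therefore underestimates the limit by a factor of order
$1/\eps$.

\begin{proof}
During a return of duration $t_0$, the velocity has mean zero and satisfies
$|v-v(t)|+|v'-v(t)|\le t_0$. Averaging gives $t_f(v,v')\ge|v|+|v'|$. A constant
control gives $t_f(v,-v)=2|v|$. This proves the last assertion.

The pairs $(v,v')$ that can be joined by a return of duration 1 form a symmetric
convex body $\mathcal B\subset\R^{2d}$. By scaling, a return of duration $t$ with
$|u|\le b$ exists exactly when $(v,v')\in bt\mathcal B$. Thus $t_f$ is the norm
with unit ball $\mathcal B$. Displacements of the end positions of size $O(\eps)$
can be created or removed by adding a cubic polynomial with zero end velocities
and acceleration $O(\eps/t^2)$. So for $z=(x,v)$ and $z'=(x',v')$ with
$|x|,|x'|=O(\eps)$,
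\begin{equation}\label{ret}
\tau(z,z')\le t_f(v,v')+C\sqrt\eps,\qquad t_f(v,v')\le t+C\eps/t ,
\end{equation}
where $t$ is the duration of any motion from $z$ to $z'$. Let $f$ be supported in
$\{|x|<R,\ |v|<R\}$.

\emph{Upper bound.} For a subsolution $\phi$, let $\alpha^+(v)$ and $\alpha^-(v)$
be its maximum and minimum over $|x|\le2R\eps$. By \eqref{ret},
$\alpha^+(v')-\alpha^-(v)\le t_f(v,v')+C\sqrt\eps$. Hence
$\int(\alpha^+-\alpha^-)\,d\nu\le W+C\sqrt\eps$. For $y\in v^\perp$ with
$|y|\le R$,
\[
\int_{-R\eps}^{R\eps}\theta_0[\phi]\big(\eps y+sv/|v|,\,v\big)\,ds
\le2R\eps+|v|\big(\alpha^+(v)-\alpha^-(v)\big).
\]
In \eqref{J}, use $K_v\le\kappa\theta_0$ and bound $f_\eps$ by its maximum on
each of these segments. This gives
$J(f_\eps)\le\kappa\eps^{d/\gamma-1}(W+C\sqrt\eps)$.

\emph{Lower bound.} Kantorovich duality for a continuous cost on a compact space
[16] gives functions $\alpha^\pm$ on $\{|v|\le R\}$ such that
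\[
\alpha^+(v')=\min_v\big(\alpha^-(v)+t_f(v,v')\big),\qquad
\alpha^-(v)=\max_{v'}\big(\alpha^+(v')-t_f(v,v')\big),
\]
and $\int\omega\,d\nu=W$, where $\omega=\alpha^+-\alpha^-$. They are Lipschitz.
The triangle inequality for $\tau$ gives $\alpha^+(v')\le\alpha^+(v)+t_f(v,v')$,
so $\omega\ge0$.

Choose a smooth function $0\le\tilde f\le f$ that vanishes for $|v|\le r$, for
some $r>0$. For a positive integer $N$ put
\[
k(x,v)=\frac{\tilde f(x,v)^N}{e^{-N^2}+\int_\R\tilde f(x+tv,v)^N\,dt},\qquad
S(x,v)=\int_{-\infty}^0k(x+tv,v)\,dt .
\]
Then $S$ is smooth, $0\le S\le1$ and $v\cdot\nabla_xS=k\ge0$. Fix $0<\delta<1$.
On the set $E=\{|x|\le R\eps,\ r\le|v|\le R\}$ define
\[
\phi(x,v)=(1-\delta)\big(\alpha^+(v)-\omega(v)S(x/\eps,v)\big)-L\,x\cdot v .
\]
We claim that, for large $L$ and then all small $\eps$, every motion of duration
$t$ between states $z,z'\in E$ satisfies $\phi(z')-\phi(z)\le t$.

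If $t\le r/2$, the velocity component along $v$ stays at least $r/2$. So
$t=O(\eps)$, and $|x|=O(\eps)$ throughout the motion. Along it the derivative of
$S(x/\eps,v)$ is at least $-C$, and that of $x\cdot v$ is at least $r^2/8$. Hence
$\phi(z')-\phi(z)\le(C-Lr^2/8)t$, with $C$ independent of $L$ and $\eps$. This is
at most $t$ for large $L$. If $t>r/2$, then \eqref{ret} gives, for small $\eps$,
\[
\phi(z')-\phi(z)\le(1-\delta)\,t_f(v,v')+O(\eps)\le(1-\delta)t+O(\eps)\le t .
\]

Let $\tau_0$ be $\tau$ with its diagonal values replaced by zero; it is lower
semicontinuous. By the claim, the formula
$\min\{\max_E\phi,\ \min_{z_0\in E}(\phi(z_0)+\tau_0(z_0,z))\}$ extends $\phi$ to
a bounded Borel function to which Lemma~\ref{moll} applies. The gradients of the
resulting subsolutions converge to $\nabla\phi$ locally in $L^1$ inside $E$,
where $\phi$ is Lipschitz. There
$\theta_0[\phi]-|\theta[\phi]|\ge(1-\delta)\eps^{-1}\omega(v)k(x/\eps,v)-C$.
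By \eqref{Kb} and Fatou's lemma,
\[
\liminf_{\eps\to0}\eps^{1-d/\gamma}J(f_\eps)\ge\kappa(1-\delta)
\int\omega(v)|v|^\beta\int_{v^\perp}\int_\R(f^\beta k)(y+tv,v)\,dt\,dy\,dv .
\]
On each line where $\tilde f$ is not identically zero, the mass of $k\,dt$ tends
to 1 as $N\to\infty$ and concentrates at the maxima of $\tilde f$. Let
$N\to\infty$, then $\tilde f\to f$ uniformly, and then $\delta\to0$. The lower
limit is at least $\kappa\int\omega\,d\nu=\kappa W$.
\end{proof}

\head{Conclusions}

For independent prescribed states with a continuous compactly supported density,
the time of the optimal tour obeys an exact limit law in every dimension. A tour
that is asymptotically within any factor $1+\eps$ of the optimum is obtained from
one assignment problem for a slightly reduced force. The reserve is used to join
the cycles, and the slowest targets are visited separately.

The limit depends on the density as a whole, through the subsolutions of the
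Bellman equation. When the positions are contracted to a point, its leading term
is found by matching outgoing and incoming velocities at the cost of the time
optimal return. The function $K$ has been evaluated only for $d=1$. For $d\ge2$,
its values and the existence of a limit when only the positions are prescribed
are left open.

\head{References}

\begin{description}
\item{[1]} A. Koshelev, \emph{Time Optimal Return of a Dynamic Object},
arXiv:0811.3016, 2008.
\item{[2]} L. D. Akulenko and A. P. Koshelev, \emph{Time-optimal steering of a
point mass to a specified position with the required velocity}, J. Appl. Math.
Mech. 71 (2007), 200--207.
\item{[3]} S. D. Johnson, \emph{Computing Minimum Time Paths with Bounded
Acceleration}, arXiv:1310.5905, 2013.
\item{[4]} J. Beardwood, J. H. Halton and J. M. Hammersley, \emph{The shortest
path through many points}, Proc. Cambridge Philos. Soc. 55 (1959), 299--327.
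\item{[5]} K. Savla, F. Bullo and E. Frazzoli, \emph{Traveling salesperson
problems for a double integrator}, IEEE Trans. Automat. Control 54 (2009),
788--793; arXiv:cs/0609097.
\item{[6]} A. Adler, O. Gal and S. Karaman, \emph{Agility and Target Distribution
in the Dynamic Stochastic Traveling Salesman Problem}, arXiv:2302.00243, 2023.
\item{[7]} E. Bachmat, \emph{Average case analysis of disk scheduling, increasing
subsequences and spacetime geometry}, Algorithmica 49 (2007), 212--231.
\item{[8]} R. M. Karp, \emph{A patching algorithm for the nonsymmetric
traveling-salesman problem}, SIAM J. Comput. 8 (1979), 561--573.
\item{[9]} D. Aldous and J. M. Steele, \emph{The objective method: probabilistic
combinatorial optimization and local weak convergence}, in Probability on
Discrete Structures, Springer, 2004, 1--72.
\item{[10]} D. Aldous and P. Diaconis, \emph{Hammersley's interacting particle
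process and longest increasing subsequences}, Probab. Theory Related Fields 103
(1995), 199--213.
\item{[11]} R. Vinter, \emph{Convex duality and nonlinear optimal control}, SIAM
J. Control Optim. 31 (1993), 518--538.
\item{[12]} R. P. Dilworth, \emph{A decomposition theorem for partially ordered
sets}, Ann. of Math. 51 (1950), 161--166.
\item{[13]} S. Boucheron, G. Lugosi and P. Massart, \emph{A sharp concentration
inequality with applications}, Random Structures Algorithms 16 (2000), 277--292.
\item{[14]} B. F. Logan and L. A. Shepp, \emph{A variational problem for random
Young tableaux}, Adv. Math. 26 (1977), 206--222.
\item{[15]} A. M. Vershik and S. V. Kerov, \emph{Asymptotics of the Plancherel
measure of the symmetric group and the limiting form of Young tableaux}, Dokl.
Akad. Nauk SSSR 233 (1977), 1024--1027.
\item{[16]} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009,
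Theorem~5.10.
\end{description}

\end{document}
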